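# How Much Faster Is Adversarial Preference Selection for Alignment?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization can be accelerated by training on the pair whose implicit reward margin is furthest from its explicit one. For DPO with tabular softmax policies and line search, Huang et al. (2025) proved that this adversarial sampler is at least twice as fast as uniform sampling. We determine the true worst-case speed-up. With $N$ prompt–response combinations, the error after $t$ steps is at most $2\cdot2^{-3t/N}$ times the initial error. When the number of responses is divisible by three, an explicit instance matches this bound up to the leading factor 2 at every step. The sharp speed-up for large $N$ is therefore $6\ln2\approx4.16$. The proof also covers approximate selection and constant learning rates. Finally, we give learning rates under which the same sampler reaches the optimum exactly, so that its speed-up is unbounded. On almost every instance, no sampler reaches the optimum in fewer steps.

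## 1. Introduction

Direct Preference Optimization (DPO) aligns a language model by fitting its implicit rewards to preference data (Rafailov et al., 2023). Its speed depends on which pairs it trains on. Huang et al. (2025) proposed scoring a pair by the gap between its explicit and implicit reward margins. Their Theorem 3.1 compares the *adversarial sampler*, which always takes the largest gap, with the uniform sampler. It states that the numbers of iterations needed to reduce the error by a factor $\varepsilon$ satisfy
$$T_{adv}(\varepsilon)<0.5\,T_u(\varepsilon).$$

Their proof bounds the progress of a single step, as does the general analysis of greedy two-coordinate descent by Ramesh et al. (2023). For a single step, the factor 2 cannot be improved. Yet the simulations of Huang et al. show a much larger gain. This leaves a basic question open:

*What speed-up does adversarial selection actually guarantee?*

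We answer it by showing that slow steps cannot follow one another indefinitely. Let $N$ be the number of prompt–response combinations. For the same sampler, learning rates and error function, we prove
$$T_{adv}(\varepsilon)<\frac{c_N}{6\ln2}\,T_u(\varepsilon)+\frac N3+1,\qquad c_N=1+O(1/N).$$
This replaces $0.5$ by $1/(6\ln2)\approx0.2404$, and the new constant is best possible (Theorem 3.1).

Exact selection and exact line search are not needed to beat the factor 2 (Theorem 4.1). For large $N$ and small $\varepsilon$, finding a pair with 90% of the largest gap gives a speed-up of at least 3.16. Exact selection with a constant learning rate gives at least 3.47. In both cases the uniform sampler is allowed its best learning rates.

Line search is the best schedule for the uniform sampler, but not for the adversarial one. With suitably smaller steps, the adversarial sampler terminates in fewer than $N$ iterations, so $T_{adv}(\varepsilon)\le T_u(\varepsilon)/(2\ln(1/\varepsilon))$ (Theorem 4.3).

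## 2. Preliminaries

We use the setting of Huang et al. (2025).

**Contextual bandit setting.** The prompt space $\mathcal X$ and response space $\mathcal Y$ are finite, with $|\mathcal Y|\ge3$. We call $(x,y)$ a *cell* and write $N=|\mathcal X||\mathcal Y|$. The reward is $r:\mathcal X\times\mathcal Y\to[0,1]$, and the policy is $\pi_\theta(y|x)\propto\exp\theta(x,y)$. For $\beta>0$ and a reference policy of full support, the implicit reward is $\hat r_\theta(x,y)=\beta\ln\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)}$. The gap of a pair and the error of a policy are
$$M_1(x,y,y';\theta)=\big|(r(x,y)-r(x,y'))-(\hat r_\theta(x,y)-\hat r_\theta(x,y'))\big|,$$
$$\mathrm{Dist}(\theta,\theta^*)^2=\frac1{|\mathcal X||\mathcal Y|^2}\sum_{x,y,y'}M_1(x,y,y';\theta)^2 .$$

**Optimization methods.** Let $\sigma$ be the logistic function and
$$\mathcal L(x,y,y';\theta)=-\sigma\big(r(x,y)-r(x,y')\big)\ln\sigma\big(\hat r_\theta(x,y)-\hat r_\theta(x,y')\big).$$
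At step $t=0,1,\dots$, a sampler selects $(x_t,y_t,y'_t)$ and
$$\theta^{t+1}=\theta^t-\tfrac12\eta^t\nabla_\theta\big[\mathcal L(x_t,y_t,y'_t;\theta^t)+\mathcal L(x_t,y'_t,y_t;\theta^t)\big].\tag{1}$$
The learning rate $\eta^t$ may depend on the past and on the selected triple. The *uniform sampler* draws triples independently and uniformly from $\mathcal X\times\mathcal Y^2$. The *adversarial sampler* selects a maximizer of $M_1(\cdot;\theta^t)$, with ties broken arbitrarily.

**Iteration counts.** Write $D_t=\mathrm{Dist}(\theta^t,\theta^*)$ and assume $D_0>0$. For $0<\varepsilon<1$, the counts $T_u(\varepsilon)$ and $T_{adv}(\varepsilon)$ are the least $t$ with $\mathbb E D_t^2\le\varepsilon^2D_0^2$ under the two samplers. This is the quantity computed in the proof of Huang et al. Proposition 3.2 treats individual runs.

## 3. The Speed-Up of the Adversarial Sampler

In §3.1 we recall how update (1) reduces to pairwise averaging. In §3.2 we state the sharp rate and explain where it comes from.

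### 3.1 Residual Formulation

The reduction in this subsection is due to Huang et al. (2025). We record it for a general learning rate.

**Residuals.** Let $\xi^t(x,y)$ be $\hat r_{\theta^t}(x,y)-r(x,y)$ minus its average over $y$. The residuals of each prompt sum to zero, and $M_1(x,y,y';\theta^t)=|\xi^t(x,y)-\xi^t(x,y')|$. Put
$$S_t=\sum_{x,y}\xi^t(x,y)^2,\qquad R_t=\max_{x,y,y'}M_1(x,y,y';\theta^t),\qquad d_t=M_1(x_t,y_t,y'_t;\theta^t).$$
Expanding the square gives $D_t^2=2S_t/N$.

Let $u$ and $v$ be the signed explicit and implicit margins of the selected pair. The bracket in (1) has derivative $\sigma(v)-\sigma(u)$ with respect to $v$. This equals $\sigma'(\lambda_t)(v-u)$ for some $\lambda_t$ between $u$ and $v$. Hence only the two selected residuals $p,p'$ change, and they change by
$$(p,p')\mapsto\big(p-w_t(p-p'),\;p'+w_t(p-p')\big),\qquad w_t=\tfrac12\eta^t\beta^2\sigma'(\lambda_t).\tag{2}$$
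Consequently
$$S_{t+1}=S_t-2w_t(1-w_t)\,d_t^2.\tag{3}$$
The "optimal learning rate" of Huang et al. is $\eta^t=1/(\beta^2\sigma'(\lambda_t))$. It gives $w_t=1/2$ and replaces the two residuals by their average. We call it *line search*.

**The uniform baseline.** Under uniform sampling, the conditional mean of $d_t^2$ is $2S_t/N$. By (3), any learning rates give $\mathbb ES_{t+1}\ge(1-1/N)\,\mathbb ES_t$, with equality for line search. Thus line search is optimal for the uniform sampler over every horizon, and $T_u$ always refers to it below. On every instance,
$$T_u(\varepsilon)=\Big\lceil\frac{2N\ln(1/\varepsilon)}{c_N}\Big\rceil,\qquad c_N:=-N\ln\Big(1-\frac1N\Big)\in\Big(1,\frac N{N-1}\Big).\tag{4}$$

### 3.2 Theoretical Analysis

**Convergence rates.** In the long run, the adversarial sampler needs at most $N/3$ steps per halving of the error, and this rate is attained. All proofs are in Appendix B.

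**Theorem 3.1.** *Run the adversarial sampler with line search.*

*(i) For every reward, every initialization and every $t\ge0$,*
$$D_t\le2\cdot2^{-3t/N}D_0 .$$
*Hence, for every $\varepsilon\in(0,1)$,*
$$T_{adv}(\varepsilon)\le\Big\lceil\frac N3\log_2\frac2\varepsilon\Big\rceil<\frac{c_N}{6\ln2}\,T_u(\varepsilon)+\frac N3+1 .$$

*(ii) Let $K=|\mathcal X|\lfloor|\mathcal Y|/3\rfloor$. There is a reward such that, starting from $\pi_{\theta^0}=\pi_{\rm ref}$, every way of breaking ties gives $D_t\ge2^{-t/K}D_0$ for all $t$. Hence $T_{adv}(\varepsilon)\ge K\log_2(1/\varepsilon)$.*

*In particular, if $3$ divides $|\mathcal Y|$, then*
$$\lim_{\varepsilon\to0}\ \sup_{r,\theta^0}\frac{T_{adv}(\varepsilon)}{T_u(\varepsilon)}=\frac{c_N}{6\ln2}.$$

For other $|\mathcal Y|$, the rates in (i) and (ii) agree up to a factor $1-2/|\mathcal Y|$. The coefficient $c_N/(6\ln2)$ is below $0.293$ for every $N\ge3$. For large $N$, bound (i) improves on that of Huang et al. for every $\varepsilon\le1/2$.

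**Where the constant comes from.** Label each cell with the gap of the last step that updated it. An updated residual sits at the midpoint of the range of its prompt, so it cannot be selected again until that range has halved. If two such midpoints become the extremes and lie at distance $d$, then the newer label is at least $2d$. Because the ranges are nested, the older label is at least $4d$. The step resets both labels to $d$, so the product of all $N$ labels falls by a factor of at least 8. This gives the rate $8^{-t/N}$.

**Individual runs.** Let $\tau_u(\varepsilon)$ be the first $t$ with $D_t\le\varepsilon D_0$ in a run of the uniform sampler with line search. Put $\chi=S_0^{-2}\sum_{x,y}\xi^0(x,y)^4$.

**Proposition 3.2.** *Let $0<\varepsilon<1/2$, and let both samplers use line search. With probability at least $1-\chi/(2\varepsilon^4)$,*
$$T_{adv}(\varepsilon)<\frac{c_N}{6\ln2}\,\tau_u(\varepsilon)+\frac{2N}3+1 .$$

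If no initial residual exceeds a constant multiple of their root mean square, then $\chi=O(1/N)$. Some restriction on $\varepsilon$ is necessary here. When $|\mathcal Y|$ is a power of two, uniform averaging almost surely reaches the optimum in finite time (Krapivsky & Plakhov, 2025, Theorem 1).

## 4. Beyond Exact Selection and Line Search

### 4.1 Approximate Selection and Fixed Learning Rates

Part (i) of Theorem 3.1 is the case $\gamma=1$, $w=1/2$ of the next result.

**Theorem 4.1.** *Let $\gamma\in(0,1]$ and $w\in(0,1/2]$ satisfy*
$$q:=\frac{\gamma^2}{(1-\gamma w)^3}>1 .$$
*Suppose that $d_t\ge\gamma R_t$ and $w\le w_t\le1-w$ at every step. Then, for all $t\ge0$,*
$$D_t\le C\,q^{-t/N}D_0,\qquad C^2=\max\Big\{e,\ \frac{q}{4\gamma^4w(1-w)\ln q}\Big\}.$$

By (4), the speed-up over uniform sampling as $\varepsilon\to0$ is at least $2\ln q/c_N$. With line search, $2\ln q>3.16$ for $\gamma=0.9$, and $2\ln q>2.17$ for $\gamma=0.8$. For large $N$, the single-step argument gives $2\gamma^2$, which is $1.62$ and $1.28$ in these two cases.

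The theorem also applies to learning rates that do not depend on the current policy.

**Corollary 4.2.** *For the adversarial sampler on any instance, $\liminf_{\varepsilon\to0}c_NT_u(\varepsilon)/T_{adv}(\varepsilon)$ is at least*

1. *$2.99$, if $\eta^t=4/\beta^2$;*
2. *$3.47$, if $\eta^t=4.48/\beta^2$;*
3. *$6\ln2$, if $\eta^t=1/\big(\beta^2\sigma'(r(x_t,y_t)-r(x_t,y'_t))\big)$.*

The first rate is the one used in the simulations of Huang et al., which their theorem does not cover. The weight $1/\sigma'$ in the third appears as a sampling weight in Shi et al. (2024).

### 4.2 Finite Termination

As long as $D_t>0$, the adversarial sampler selects residuals $p_+>0>p_-$. Define the *zeroing rate* to be the $\eta^t$ for which
$$w_t=\frac{\min\{p_+,-p_-\}}{p_+-p_-}\in(0,\tfrac12].$$
It is never larger than the line-search rate, and it uses only the margins that the sampler already compares. The idea of pairing two extremes and moving one of them exactly to the mean comes from the table construction in the alias method (Walker, 1977).

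**Theorem 4.3.** *(i) With the zeroing rate, the adversarial sampler reaches $D_t=0$ within $N-|\mathcal X|$ steps. Hence, for every $\varepsilon\in(0,1)$,*
$$T_{adv}(\varepsilon)\le N-|\mathcal X|\le\frac{T_u(\varepsilon)}{2\ln(1/\varepsilon)} .$$
*If $|\mathcal X|=1$, then also $D_t^2\le\frac{(N-t)(N-t-1)}{N(N-1)}D_0^2$ for $0\le t\le N-1$.*

*(ii) Fix $\theta^0$. For Lebesgue-almost every $r$ there is $\varepsilon_0>0$ such that every sampler, with any learning rates, has $D_t\ge\varepsilon_0D_0$ for all $t<N-|\mathcal X|$.*

Thus, when learning rates are optimized over the whole run, the adversarial sampler is optimal among all samplers for almost every reward and all sufficiently small $\varepsilon$.

## 5. Discussion

**Conclusion.** The guarantee for selecting the largest margin gap depends on what "optimal learning rate" means. With line search, the worst-case speed-up over uniform sampling at high accuracy is $6\ln2$ for large response spaces. With rates optimized over the whole run, it is at least $2\ln(1/\varepsilon)$.

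**Limitations and future work.** Like the theorem they improve, our results assume tabular policies, exact preference probabilities and access to all pairs. They concern the score $M_1$, and they count gradient steps rather than the cost of selection. We do not claim that Theorem 4.1 is sharp when $\gamma<1$ or $w<1/2$. We also do not determine the exact rate when $3\nmid|\mathcal Y|$, or the typical rate for random rewards, where Huang et al. observed a speed-up of about six.

## Impact Statement

This is a theoretical study of an existing data selection rule. It introduces no new models or datasets.

## A. Related Work

**Samplers in Preference Optimization.** The closest work is Huang et al. (2025), who prove $S_{t+1}\le(1-2/N)S_t$ for the adversarial sampler. Shi et al. (2024) obtain quadratic convergence for DPO with mixed samplers. Each of their steps uses the exact gradient over all pairs, whereas a step of (1) uses one pair. Kim et al. (2026) study on-policy DPO with sampled labels, and Han et al. (2026) study the design of the comparison distribution. Those results address statistical error in other models.

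**Gossip and Greedy Coordinate Methods.** For one prompt, the uniform process is randomized gossip on the complete graph, also called repeated averaging (Boyd et al., 2006; Chatterjee et al., 2022). Greedy variants are studied by Üstebay et al. (2009) and, for general linear systems, by Haddock & Ma (2019). Ramesh et al. (2023) analyze the max–min rule for smooth objectives under a sum constraint. For the sum of squares and even $|\mathcal Y|$, their Theorem 2.3 again gives the factor $1-2/|\mathcal Y|$. Shi et al. (2012) show that exact pairwise averages can bring generic data to consensus in finite time only when the number of nodes is a power of two. Theorem 4.3 avoids this obstruction by using state-dependent weights.

**Averaging Farthest Points.** In 2006, McKay asked how fast $n$ points in a disk contract when the farthest two are repeatedly replaced by their midpoint. Moulton (2008) announced sharp asymptotic diameter bounds in general Euclidean space; the abstract does not state them. Our process for one prompt is the one-dimensional case, and its rate already fails in the plane. For $6\mid n$, put $n/3$ points at each vertex of an equilateral triangle and make $n/6$ moves along each side. This reproduces the configuration at half the size after $n/2$ moves, rather than $n/3$.

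## B. Convergence Rates of the Two Samplers

### B.1 Proof of Theorem 4.1

Let $I_t=[a_t,b_t]$ be the smallest interval containing the residuals $\xi^t(x_t,\cdot)$ of the selected prompt. Put $\rho_t=b_t-a_t$ and $\kappa=\gamma w\le1/2$. Then
$$\gamma R_t\le d_t\le\rho_t\le R_t,\qquad\text{so}\qquad d_t\ge\gamma\rho_t.\tag{5}$$
By (2), both new residuals lie between the two old ones, at distance at least $wd_t\ge\kappa\rho_t$ from each. This has two consequences.

- **Nesting.** The interval spanned by the residuals of a prompt never grows. Thus $R_t$ is nonincreasing, and $I_s\subseteq I_j$ whenever $j\le s$ and $x_j=x_s$.
- **Centering.** Both residuals produced at step $j$ lie in $[a_j+\kappa\rho_j,\ b_j-\kappa\rho_j]$.

**Lemma B.1.** *Consider the two cells selected at a step $s$ with $R_s>0$.*

*(a) If one of them was last updated at step $j<s$, then $\rho_j\ge\gamma\rho_s/(1-\kappa)$.*

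*(b) If they were last updated at steps $i\le j<s$, then also $\rho_i\ge\gamma\rho_s/(1-\kappa)^2$.*

*Proof.* (a) By centering, the residual produced at step $j$ lies in $[a_j+\kappa\rho_j,b_j-\kappa\rho_j]$. The other selected residual lies in $I_s\subseteq I_j$. Therefore
$$d_s\le(1-\kappa)\rho_j,\tag{6}$$
and (5) gives the claim.

(b) The residual produced at step $i$ lies in $[a_i+\kappa\rho_i,b_i-\kappa\rho_i]$. Since $I_j\subseteq I_i$, the one produced at step $j$ lies in $[a_i+\kappa\rho_j,b_i-\kappa\rho_j]$. Whichever of the two is larger, we get $d_s\le(1-\kappa)\rho_i-\kappa\rho_j$. Together with (6), this gives
$$(1-\kappa)\rho_i\ge d_s+\frac{\kappa d_s}{1-\kappa}=\frac{d_s}{1-\kappa}\ge\frac{\gamma\rho_s}{1-\kappa}.\qquad\square$$

*Proof of Theorem 4.1.* Fix $t$ with $R_t>0$. Each step $s\le t$ then selects two distinct cells and has $\rho_s>0$.

**Step 1: labels.** Give each cell selected at a step $s\le t$ the *outgoing label* $\rho_s$. Give it the *incoming label*

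- $\rho_j$, if the cell was last updated at step $j<s$;
- $\sqrt q\,\rho_s$, if neither selected cell has been updated before;
- $\gamma\rho_s/(1-\kappa)^2$, if the cell has not been updated before but its partner has.

By Lemma B.1, in every case the two incoming labels at step $s$ have product at least $q\rho_s^2$. This is $q$ times the product of the two outgoing labels.

Multiply these inequalities over $s=0,\dots,t$. Each outgoing label of a cell cancels against its next incoming label. What remains for each cell $c$ is its first incoming label $\ell_c$ and its last outgoing label. The latter is at least $\gamma R_t$, by (5) and nesting. If $k\le N$ cells are selected in these steps, we obtain
$$\prod_c\ell_c\ \ge\ q^{t+1}(\gamma R_t)^k.\tag{7}$$

**Step 2: the first labels are small on average.** We have $\gamma^2/(1-\kappa)^4=q/(1-\kappa)\le2q$. So the squares of the first incoming labels assigned at step $s$ sum to at most $2q\rho_s^2$. By (5) and (3),
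$$\sum_c\ell_c^2\le\frac{2q}{\gamma^2}\sum_{s\le t}d_s^2\le AS_0,\qquad A:=\frac{q}{\gamma^2w(1-w)}.$$
Put $h=2\ln q$. The inequality of arithmetic and geometric means turns (7) into
$$\gamma^2R_t^2\le AS_0\cdot\frac1k\,e^{-h(t+1)/k}.$$
Suppose that $h(t+1)\ge N$. Then $z\mapsto ze^{-h(t+1)z}$ is decreasing for $z\ge1/N$, and therefore
$$R_t^2\le\frac{AS_0}{\gamma^2N}\,e^{-h(t+1)/N}.\tag{8}$$
This is trivially true when $R_t=0$, so it holds for every $t$ with $h(t+1)\ge N$.

**Step 3: from gaps to the error.** The residuals of each prompt sum to zero, so $S_s\le NR_s^2$. By (8), $S_s\to0$. For $h(t+1)\ge N$, summing (3) over $s\ge t$ and using (8) gives
$$S_t\le\frac12\sum_{s\ge t}R_s^2\le\frac{AS_0}{2\gamma^2N}\cdot\frac{e^{-ht/N}}{e^{h/N}-1}\le\frac{A}{2\gamma^2h}\,e^{-ht/N}S_0 .$$
For $h(t+1)<N$, we have $S_t\le S_0\le e\cdot e^{-ht/N}S_0$. In both cases $S_t\le C^2q^{-2t/N}S_0$. The theorem follows because $D_t^2=2S_t/N$. $\square$

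### B.2 Proof of Theorem 3.1

*Proof.* (i) Apply Theorem 4.1 with $\gamma=1$ and $w=1/2$. Then $q=8$ and $C^2=8/\ln8<4$. This gives the bound on $D_t$ and the first bound on $T_{adv}$. The second follows from (4), since
$$\frac N3\log_2\frac1\varepsilon=\frac{2N\ln(1/\varepsilon)}{6\ln2}\le\frac{c_N}{6\ln2}\,T_u(\varepsilon).\tag{9}$$

(ii) Let $m=\lfloor|\mathcal Y|/3\rfloor$. For every prompt, give reward $1$ to $m$ responses, reward $0$ to $2m$ responses, and reward $1/3$ to the rest. The mean reward is $1/3$.

Put $\alpha_j=\frac13(-\frac12)^j$. Say that a prompt is *at level $j$* if $m$ of its residuals equal $-2\alpha_j$, another $2m$ equal $\alpha_j$, and the rest are zero. Since $\hat r_{\theta^0}=0$, all prompts start at level 0.

Consider a prompt at level $j$. Its extreme residuals are $-2\alpha_j$ and $\alpha_j$. Their average is $\alpha_{j+1}$, and both $\alpha_{j+1}$ and $0$ lie strictly between them. Each of the next $m$ steps in this prompt therefore averages one copy of each extreme, with gap $3|\alpha_j|=2^{-j}$. These steps leave $m$ copies of $\alpha_j=-2\alpha_{j+1}$ and create $2m$ copies of $\alpha_{j+1}$. The prompt is then at level $j+1$, where its largest gap is $2^{-j-1}$.

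It follows that the sampler brings every prompt to level $j+1$ before it takes any step with a smaller gap. So all prompts are at level $j$ at time $jK$, and $S_{jK}=4^{-j}S_0$. Between times $jK$ and $(j+1)K$ the selected gap is constant, so $S_t$ is affine in $t$ by (3). By convexity of $t\mapsto4^{-t/K}$, we get $S_t\ge4^{-t/K}S_0$ for all $t$.

Finally, if $3$ divides $|\mathcal Y|$, then $K=N/3$. The limit follows from (i), (ii) and (4). $\square$

### B.3 Proof of Proposition 3.2

*Proof.* Let $\mu=1-1/N$. Under uniform sampling, $Z_t=S_t/(\mu^tS_0)$ is a martingale with $Z_0=1$.

By convexity, averaging does not increase the sum of the fourth powers of the residuals. Since $(p-p')^4\le8(p^4+p'^4)$, the conditional mean of $d_s^4$ is at most $16\chi S_0^2/N$. By (3), the conditional variance of $S_{s+1}$ is at most $4\chi S_0^2/N$. Hence
$$\operatorname{Var}Z_t\le\frac{4\chi}N\sum_{s=1}^t\mu^{-2s}\le\frac{4\chi\,\mu^{-2t}}{N(1-\mu^2)}\le4\chi\,\mu^{-2t}.$$

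Take $t=T_u(2\varepsilon)-1$, so that $\mu^t>4\varepsilon^2$. If $\tau_u(\varepsilon)\le t$, then $S_t\le\varepsilon^2S_0$ and so $Z_t<1/4$. By Chebyshev's inequality, this has probability at most
$$\frac{16}9\cdot\frac{4\chi}{16\varepsilon^4}\le\frac{\chi}{2\varepsilon^4}.$$
Otherwise $\tau_u(\varepsilon)\ge T_u(2\varepsilon)$. Applying (9) at $2\varepsilon$ then gives
$$\frac N3\log_2\frac2\varepsilon=\frac N3\log_2\frac1{2\varepsilon}+\frac{2N}3\le\frac{c_N}{6\ln2}\,\tau_u(\varepsilon)+\frac{2N}3 .$$
Theorem 3.1(i) completes the proof. $\square$

### B.4 Proof of Corollary 4.2

*Proof.* The function $\sigma'$ is even and decreasing on $[0,\infty)$, with $\sigma'(0)=1/4$ and $\sigma'(1)>0.1966$. The selected explicit margin $u_t$ lies in $[-1,1]$, and $|\lambda_t-u_t|\le R_t$.

In all three cases $4\le\eta^t\beta^2<5.1$, so $0<w_t<0.64$ by (2). Thus $R_t$ is nonincreasing, and $w_t\ge2\sigma'(1+R_0)>0$. Equation (3) now gives $\sum_tR_t^2<\infty$. In particular, $\lambda_t-u_t\to0$.

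From some step onward, we therefore have $w_t\in[w,1-w]$, where

1. $w=0.393$ in the first case, because $2\sigma'(1)>0.393$ and $w_t\le1/2$;
2. $w=0.44$ in the second, because $2.24\,\sigma'(1)>0.44$ and $w_t\le0.56$;
3. $w$ is any fixed number in $(0,1/2)$ in the third, because $w_t=\sigma'(\lambda_t)/(2\sigma'(u_t))\to1/2$.

Apply Theorem 4.1 with $\gamma=1$ from that step. It gives $T_{adv}(\varepsilon)\le N\ln(1/\varepsilon)/\ln q+O(1)$ as $\varepsilon\to0$. By (4), the lower limit is at least $2\ln q=-6\ln(1-w)$. This exceeds $2.99$ for $w=0.393$, exceeds $3.47$ for $w=0.44$, and tends to $6\ln2$ as $w\to1/2$. $\square$

### B.5 Proof of Theorem 4.3

*Proof.* (i) By (2), a zeroing step replaces the nonzero residuals $p_+,p_-$ by $0$ and $p_++p_-$, in some order. So the number of nonzero residuals of the selected prompt falls by at least one. This number is never exactly one, because the residuals sum to zero. Each prompt is therefore finished after at most $|\mathcal Y|-1$ of its own steps, and a finished prompt is not selected while $D_t>0$. The total is at most $N-|\mathcal X|$. The comparison with $T_u$ follows because (4) gives $T_u(\varepsilon)\ge2(N-1)\ln(1/\varepsilon)$.

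Now let $|\mathcal X|=1$ and $S_t>0$. There are $k\le N-t$ nonzero residuals $p$, and they sum to zero. Summing $(p_+-p)(p-p_-)\ge0$ over them gives $S_t\le-kp_+p_-$. This is the inequality of Bhatia & Davis (2000), which Huang et al. also use. Therefore
$$S_{t+1}=S_t+2p_+p_-\le\Big(1-\frac2{N-t}\Big)S_t .$$
The bound on $S_{t+1}$ also holds when $S_t=0$. Multiplying over the steps gives the stated bound.

(ii) For a prompt $x$ and a nonempty proper subset $B\subset\mathcal Y$, the sum $\sum_{y\in B}\xi^0(x,y)$ is a nonconstant affine function of $r$. There are finitely many such sums. Hence, for almost every $r$, their smallest absolute value $\delta$ is positive.

Let $t<|\mathcal X|(|\mathcal Y|-1)$. Some prompt $x$ is selected fewer than $|\mathcal Y|-1$ times in the first $t$ steps. The graph on $\mathcal Y$ formed by its selected pairs is then disconnected. Let $B$ be one of its components. By (2), none of these steps changes the sum of the residuals of $x$ over $B$, whatever the learning rates. The Cauchy–Schwarz inequality gives $S_t\ge\delta^2/|\mathcal Y|$. The claim follows with $\varepsilon_0=\delta/\sqrt{|\mathcal Y|S_0}$. $\square$
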